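\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\title{Decay Rate Statistics of Chaotic Systems in the Three Dyson Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the decay law of an open chaotic system is a mixture of exponentials with positive weights. Sokolov answered this question for systems without time-reversal symmetry whose channels are all perfectly coupled. We treat quantum maps drawn from each of the three circular ensembles, with any fixed number of channels and arbitrary transmission coefficients. At every matrix size, the mean interference between different resonances vanishes identically after the Heisenberg time $t_H$ in the unitary class, and after $2t_H$ in the symplectic class. In the limit of large size the decay rates distribution of these two classes is therefore non-negative. It is expressed exactly through the widths distribution and its dependence on the couplings, and neither threshold can be lowered. In the orthogonal class the limiting law also has a Laplace representation for $t>t_H$, but the weight is negative and exponentially large at large rates. This law is not a positive mixture of exponentials on any interval beyond $t_H$.
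\end{abstract}
\maketitle

\section{Introduction}

The duration of a resonance collision has been studied since the work of Wigner and Smith \cite{WS}. For chaotic systems, random matrix theory describes it in two ways. One is the decay law $K^{ba}(\tau)$, the Fourier transform of the two-point correlation function of the amplitude $S^{ba}$, divided by the transmission coefficients $T_aT_b$ \cite{DHM}. Here $\tau=t/t_H$ is the time in units of the Heisenberg time. Integral formulas for this law are known in the orthogonal \cite{VWZ} and unitary \cite{FSS} classes. The other is the distribution $\rho(\gamma)$ of the resonance widths $\gamma=\Gamma t_H$, which has been calculated by the supersymmetry method in all three classes \cite{FS,SFT,KO}.

When resonances overlap, the two descriptions are usually connected by approximations, such as the diagonal \cite{SS} or the rescaled Breit--Wigner one \cite{GS}. The difficulty, stressed in the recent review \cite{Review}, is that the decay law depends on the residues as well as on the poles. Sokolov \cite{Sokolov} proposed to define a decay rates distribution $w$ by
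\begin{equation}\label{Lap}
K^{ba}(\tau)=\int_0^\infty d\gamma\,e^{-\gamma\tau}\,w^{ba}(\gamma)\,.
\end{equation}
For the unitary class with $M$ channels, all having $T_c=1$, he showed that Eq.~(\ref{Lap}) holds for $\tau>1$ with the positive weight
\begin{equation}\label{Sok}
w(\gamma)=\frac1{M^2}\Big[\gamma^2\rho(\gamma)+\int_0^\gamma d\gamma'\,\gamma'^2\rho(\gamma')\Big],
\end{equation}
and that the representation does not extend to $\tau<1$.

Does the positivity survive imperfect and unequal couplings? Does it mean that the resonances really decay without interfering? What happens when time reversal is a symmetry? We answer these questions below. To our knowledge they are not settled by the works quoted above, nor by the later literature.

\section{Decay rates distribution of an open quantum map}

We use the discrete-time scattering model of \cite{FSmap}. Let $\beta=1,2,4$ be the Dyson index and $\theta=\beta/2$. Let $V$ be the space of complex symmetric $N\times N$ matrices ($\beta=1$), of all complex $N\times N$ matrices ($\beta=2$), or of complex self-dual $2N\times2N$ matrices ($\beta=4$). Self-dual means $X^\#=X$, where
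\[
X^\#=\Omega X^T\Omega^{-1},\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
For $\beta=1$ we put $X^\#=X^T$. For $\beta=4$, eigenvalues and singular values are counted once per Kramers pair and $\tr$ is half of the trace. In that case $X_{ba}$ is the $2\times2$ block in rows $b,b+N$ and columns $a,a+N$, and $|X_{ba}|^2$ is half of its squared Frobenius norm.

A compact group ${\cal G}$ acts on $V$ by $X\mapsto W_1XW_2$ for $\beta=2$ and by $X\mapsto WXW^\#$ otherwise, with unitary $W,W_1,W_2$. If $g\in{\cal G}$ is Haar distributed, then $U=g\cdot1$ belongs to the circular ensemble of index $\beta$. For any $X\in V$, the spectra of $UX$ and $g\cdot X$ have the same law.

We open $M\le N$ channels with transmission coefficients $0<T_c\le1$ and set
\[
r_c=1-T_c,\qquad D={\rm diag}(\sqrt{r_1},\dots,\sqrt{r_M},1,\dots,1)\in V .
\]
The number of channels with $T_c=1$ is denoted by $m$. The scattering matrix is
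\[
S^{ba}(z)=-\sqrt{r_a}\,\delta_{ab}+\sqrt{T_aT_b}\sum_{n\ge1}z^{-n}(G_n)_{ba},\qquad G_n=(UD)^{n-1}U\in V .
\]
The Heisenberg time is $N$, and the decay law is
\begin{equation}\label{KN}
K_N^{ba}(n)=N\big\langle|(G_n)_{ba}|^2\big\rangle,\qquad K^{ba}(\tau)=\lim_{N\to\infty,\ n/N\to\tau}K_N^{ba}(n).
\end{equation}
All limits are taken at fixed $M$ and $T_c$. We show in Sec.~III that this limit exists for $\tau>0$ (we leave out $\tau=1,2$ when $\beta=4$). For $\beta=1,2$ it is the function found in \cite{VWZ,FSS}. Hence our statements about $K^{ba}(\tau)$ alone apply also to the GOE and GUE Hamiltonian models.

The resonances are the nonzero eigenvalues $z_j$ of $UD$, and their widths are $\gamma_j=-N\ln|z_j|^2$. For simple $z_j$ let $R_j\in V$ be the residue of $(z-UD)^{-1}U$ at $z_j$. We introduce two positive measures,
\begin{equation}\label{meas}
\rho_N=\frac1N\Big\langle\sum_j\delta_{\gamma_j}\Big\rangle,\qquad
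w_N^{ba}=N\Big\langle\sum_j|(R_j)_{ba}|^2\,\delta_{\gamma_j}\Big\rangle .
\end{equation}
With $\partial_a=\partial/\partial r_a$, we also define
\begin{equation}\label{Dab}
{\cal D}_{ab}=\theta\,\frac{r_a\partial_a-r_b\partial_b}{r_a-r_b}\quad(a\ne b),\qquad {\cal D}_{aa}=\partial_a\,r_a\,\partial_a .
\end{equation}
These operators act on symmetric analytic functions of $r_1,\dots,r_M$, so the singularity at $r_a=r_b$ is removable.

\medskip
\noindent{\bf Theorem.} {\it Fix $M\ge1$, any $T_1,\dots,T_M\in(0,1]$, and channels $a,b$, which may coincide.

(a) Let $\beta=2$ or $4$ and $N\ge M$. The resonances are almost surely simple, and for every integer $n>\theta N$
\begin{equation}\label{A}
K_N^{ba}(n)=N\Big\langle\sum_j|(R_j)_{ba}|^2\,|z_j|^{2(n-1)}\Big\rangle .
\end{equation}

(b) Let $\beta=2$ or $4$. As $N\to\infty$, the measures (\ref{meas}) converge vaguely to a measure $\rho$ and to a measure with a continuous density $w^{ba}\ge0$. Equation (\ref{Lap}) holds for all $\tau>\theta$, and
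\begin{equation}\label{B}
w^{ba}(\gamma)={\cal D}_{ab}\int_0^\gamma(\gamma-\gamma')\,\rho(d\gamma') .
\end{equation}

(c) Let $\beta=2$ or $4$ and $\tau_0<\theta$. On the half-line $\tau>\tau_0$ the function $K^{ba}$ is not the Laplace transform of any measure, positive or signed.

(d) Let $\beta=1$. There is a unique continuous real function $w^{ba}$ for which Eq.~(\ref{Lap}) holds, with absolute convergence, for all $\tau>1$. As $\gamma\to\infty$,
\begin{equation}\label{tail}
w^{ba}(\gamma)\sim-\frac{\Lambda}{4}\,\Gamma\Big(\frac m2+1\Big)\Big(\frac2\gamma\Big)^{m/2+1}\eta(\gamma)\,e^{\gamma/2},
\end{equation}
where $\Lambda=\prod_{c:\,r_c>0}\sqrt{r_c}$ and
\begin{equation}\label{eta}
\eta(\gamma)=\begin{cases}
\dfrac1\gamma\Big(\dfrac{m+1}{r_ar_b}-1\Big),& a\ne b,\ r_ar_b>0,\\[2mm]
(1+\delta_{ab})\,\gamma/(m+1),& r_a=r_b=0,\\[1mm]
1/\max(r_a,r_b),&\text{otherwise}.
\end{cases}
\end{equation}
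In every case $\eta>0$. There is no open interval in $(1,\infty)$ on which $K^{ba}$ is the Laplace transform of a positive measure on $[0,\infty)$.}

\section{Decay law and the form factor}

\subsection{A differential identity}

Consider the form factor $F_N(n)=N^{-1}\langle|\tr(UX)^n|^2\rangle$. It is a ${\cal G}$-invariant polynomial in $X$ and $\bar X$, and hence a symmetric polynomial in the squared singular values of $X$. Put $X=D+\zeta e$ with $e\in V$. Since $\tr(UX)^n$ is holomorphic in $\zeta$,
\begin{equation}\label{ddbar}
N\,\partial_\zeta\partial_{\bar\zeta}F_N\big|_{\zeta=0}=n^2\big\langle|\tr G_ne|^2\big\rangle .
\end{equation}

Let $E_{ab}$ be the matrix units. The choice $e=E_{aa}$ replaces $r_a$ by $|\sqrt{r_a}+\zeta|^2$, so the derivative is ${\cal D}_{aa}F_N$.

For $a\ne b$ take $e=(uE_{ab}+u^\dagger E_{ba})/\sqrt2$, where $u$ runs over the $\beta$ basic real, complex or quaternion units. Two squared singular values change. Their sum is $r_a+r_b+|\zeta|^2$ and their product is $|\sqrt{r_ar_b}-\zeta^2/2|^2$. Thus $\partial_\zeta\partial_{\bar\zeta}$ at $\zeta=0$ is the derivative with respect to the sum at fixed product, which is ${\cal D}_{ab}/\theta$. The matrices $e$ form an orthonormal basis of the part of $V$ supported at $(a,b)$ and $(b,a)$. Therefore $\sum_e|\tr G_ne|^2=|(G_n)_{ab}|^2+|(G_n)_{ba}|^2$, and these two terms have the same mean by transposition. In both cases we obtain
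\begin{equation}\label{KF}
K_N^{ba}(n)=(N/n)^2\,{\cal D}_{ab}F_N(n).
\end{equation}

\subsection{The limit of large $N$}

We evaluate $F_N$ by means of the Jack polynomials $J_\kappa$ with parameter $\alpha=1/\theta$. For closed systems this method is known from the Calogero--Sutherland model \cite{Ha} and from \cite{JM}. We write $J_\kappa(A)$ for $J_\kappa$ at the eigenvalues of $A$, and $\Phi_\kappa=J_\kappa/J_\kappa(1)$. Partitions have at most $N$ parts. Three published facts are needed.

(i) \cite{Mac,JM} One has $\tr A^n=\sum_{|\kappa|=n}\alpha n\,t_\kappa J_\kappa(A)/j_\kappa$ and $\langle|J_\kappa(U)|^2\rangle=j_\kappa{\cal N}_\kappa$. Here, with products over the cells $(i,j)$ of $\kappa$,
\begin{gather*}
t_\kappa=\prod_{(i,j)\ne(1,1)}[\alpha(j-1)-(i-1)],\qquad
{\cal N}_\kappa=\prod\frac{N+\alpha(j-1)-(i-1)}{N+\alpha j-i},\\
j_\kappa=\prod(\alpha\,{\rm arm}+{\rm leg}+1)(\alpha\,{\rm arm}+{\rm leg}+\alpha).
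\end{gather*}

(ii) \cite{FK} The polynomials on $V$ split into inequivalent irreducible ${\cal G}$-modules labeled by $\kappa$, and the module $\kappa$ contains $J_\kappa(A)$. The sum of the squared moduli of its orthonormal basis at $X$ is proportional to $\Phi_\kappa(XX^\dagger)$.

(iii) \cite{OO} The coefficients of $\Phi_\kappa$ are non-negative. Suppose that, after division by $N$, the row lengths of $\kappa$ tend to $\theta x_i$, the column lengths tend to $y_j$, and $|\kappa|$ tends to $\theta\sum x_i+\sum y_j$. Then
\begin{equation}\label{Pi}
\Phi_\kappa(r_1,\dots,r_M,1,\dots,1)\to\Pi=\prod_{c=1}^M\frac{\prod_j(1-T_cy_j)}{\prod_i(1+T_cx_i)^\theta}
\end{equation}
uniformly on the torus $|r_c|=1$, and hence on the polydisc $|r_c|\le1$.

By (i), (ii) and Schur orthogonality,
\begin{equation}\label{FN}
F_N(n)=\frac1N\sum_{|\kappa|=n}\mu_\kappa\Phi_\kappa(D^2),\qquad \mu_\kappa=\alpha^2n^2\,\frac{t_\kappa^2}{j_\kappa}\,{\cal N}_\kappa .
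\end{equation}
For $\beta=2$ only hooks contribute, each with $\mu_\kappa=1$. For $\beta=1$ only the single row and the shapes $(p,q,1^l)$ with $p\ge q\ge1$, $l\ge0$ contribute. For the latter,
\begin{gather*}
|t_\kappa|=(2p-2)!!\,(2q-3)!!\,(l+1)!,\qquad
j_\kappa=L\;l!\,(l+1)!\,\frac{(2q-2)!\,(2p-1)!}{2p-2q+1},\\
L=(2p+l)(2p+l+1)(2q+l-1)(2q+l).
\end{gather*}
Hence $\mu_\kappa=4n^2c_{pql}{\cal N}_\kappa$, where
\[
c_{pql}=\frac{(2p-2q+1)(l+1)}{L}\,\frac{(2p-2)!!\,(2q-3)!!}{(2p-1)!!\,(2q-2)!!}
\sim\frac{(p-q)\,l}{\sqrt{pq}\,(2p+l)^2(2q+l)^2}
\]
when $q$, $l$ and $p-q$ are large. For $\beta=4$ the transposed shapes contribute, with $\mu_\kappa=n^2c_{pql}{\cal N}_\kappa$.

For $\beta=1$ put $(p,q,l)=N(x_1/2,x_2/2,y)$. Then ${\cal N}_\kappa\to(1-y)[(1+x_1)(1+x_2)]^{-1/2}$. For $\beta=4$ put $(p,q,l)=N(y_1,y_2,2x)$. Then ${\cal N}_\kappa\to(1+x)[(1-y_1)(1-y_2)]^{-1/2}$. Thus Eq.~(\ref{FN}) is a Riemann sum for
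\begin{equation}\label{F}
F(\tau)=\int\Pi\,d\nu_\tau ,\qquad
d\nu_\tau=\begin{cases}
\dfrac{2\tau^2(x_1-x_2)\,y(1-y)\,dx_2\,dy}{\prod_{i=1}^2\sqrt{x_i(1+x_i)}\,(x_i+y)^2},&\beta=1,\\[3mm]
dy,&\beta=2,\\[1mm]
\dfrac{\tau^2(y_1-y_2)\,x(1+x)\,dy_1\,dy_2}{8\prod_{j=1}^2\sqrt{y_j(1-y_j)}\,(x+y_j)^2},&\beta=4.
\end{cases}
\end{equation}
The domain is $x_i\ge0$, $0\le y_j\le1$, $\theta\sum x_i+\sum y_j=\tau$, with $x_1\ge x_2$ for $\beta=1$ and $y_1\ge y_2$ for $\beta=4$. For $\beta=2$ there is one $x$ and one $y$.

To justify the limit, note that $|\Phi_\kappa|\le1$ on the polydisc. This suffices for $\beta=2$. In the other cases $2p+l\ge n$ and $2q+l-1\ge\max(q,l+1)$ give
\[
N\mu_\kappa\le\const\,\Big(\frac qN\Big)^{-3/4}\Big(\frac{l+1}N\Big)^{-3/4}{\cal N}_\kappa .
\]
Here ${\cal N}_\kappa\le1$ for $\beta=1$, while ${\cal N}_\kappa\le\const\,N[(N+1-p)(N+1-q)]^{-1/2}$ for $\beta=4$. No three of the singular lines of this bound meet, unless $\beta=4$ and $\tau=1$ or $2$. The step functions defined by $N\mu_\kappa$ are therefore bounded in $L^{5/4}$, and so are uniformly integrable. The single row or column contributes $O(N^{-1/2})$ to $F_N$.

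It follows that $F_N\to F$ boundedly on the polydisc. By Vitali's theorem the derivatives converge in its interior, which contains all the points $0\le r_c<1$. Equation (\ref{KF}) now gives
\begin{equation}\label{K}
K^{ba}(\tau)=\tau^{-2}\,{\cal D}_{ab}F(\tau)=\tau^{-2}\int H\,\Pi\,d\nu_\tau .
\end{equation}
To write $H={\cal D}_{ab}\Pi/\Pi$, let $\Sigma[f]=\theta\sum_if(x_i)-\sum_jf(-y_j)$ and
\[
k(x)=\frac{x}{1+T_ax},\qquad h(x)=\frac{x(1+x)}{(1+T_ax)(1+T_bx)} .
\]
From $\partial_a\ln\Pi=\Sigma[k]$ one finds
\begin{equation}\label{H}
H=\theta\,\Sigma[h]\quad(a\ne b),\qquad H=\Sigma[h]+r_a\Sigma[k]^2\quad(a=b).
\end{equation}
For $\beta=1,2$, Eqs.~(\ref{F})--(\ref{H}) are the formulas of \cite{VWZ,FSS} in the time domain.

\section{Systems with unitary or symplectic symmetry}

\subsection{General consideration}

The absence of interference comes from the following property of the phases $\phi_j=\arg z_j$. We write $\Delta(z)=\prod_{j<k}(z_j-z_k)$.

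\medskip
\noindent{\bf Lemma.} {\it Let $\beta=2$ or $4$, and let $A\in V$ have a continuous, compactly supported, ${\cal G}$-invariant density ${\cal P}$. The law of its eigenvalues is a mixture of laws in which the moduli are fixed and positive, and the phases have a density proportional to $|\Delta(z)|^2Q(\phi)$. Here $Q\ge0$ is a trigonometric polynomial of degree at most $(\theta-1)(N-1)$ in each $\phi_j$.}

\medskip
For $\beta=2$ this is the known reason why high powers of eigenvalues decouple \cite{Rains,Dubach}. For Gaussian self-dual matrices a density of this polynomial type was recently obtained from the Calogero equations \cite{XCR}. We need arbitrary singular values, and we combine Van Loan's block-triangular form \cite{VL} with the double fibration technique \cite{BCSS}.

\medskip
\noindent{\it Proof.} Let $\beta=4$. The Lagrangian subspaces $\ell$ of $(\mathbb C^{2N},\Omega)$ form a compact K\"ahler manifold on which the compact symplectic group acts transitively. That group acts on $V$ by conjugation and preserves ${\cal P}$. Consider the manifold of pairs $(A,\ell)$ with $A\ell\subset\ell$, and its two projections.

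Almost every $A$ has $N$ distinct eigenvalues. Its eigenspaces are then two-dimensional and mutually $\Omega$-orthogonal, and an invariant Lagrangian subspace is a choice of one line in each. The fiber over $A$ is thus the image of a fixed complex submanifold $(\mathbb{CP}^1)^N$ under an element of the connected group $Sp(2N,\mathbb C)$. By Wirtinger's theorem the volume of a compact complex submanifold depends only on its homology class. So the volume of the fiber does not depend on $A$.

Now write
\[
A=\begin{pmatrix}B&C\\ C'&B^T\end{pmatrix},\qquad C^T=-C,\quad C'^T=-C' .
\]
The Lagrangian subspaces near $\mathbb C^N\oplus0$ are the graphs of symmetric matrices $Y$. Such a graph is invariant if and only if $C'=YB-B^TY+YCY$. At $Y=0$ the tangent space of the manifold of pairs is therefore given by $dC'={\cal L}_B\,dY$, where
\[
{\cal L}_BY=YB-B^TY
\]
maps symmetric matrices to skew-symmetric ones. The ratio of the normal Jacobians of the two projections is the product of the real singular values of this map, that is, $\det{\cal L}_B{\cal L}_B^\dagger$. Applying the coarea formula to both projections, we get for any symmetric function $f$ of the eigenvalues
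\begin{equation}\label{coarea}
\langle f\rangle=\const\int dB\,f(B)\,{\cal P}_0(B)\,\det{\cal L}_B{\cal L}_B^\dagger,\qquad
{\cal P}_0(B)=\int dC\;{\cal P}\begin{pmatrix}B&C\\0&B^T\end{pmatrix}.
\end{equation}
The element $W_1\oplus W_2$ of ${\cal G}$ sends $(B,C)$ to $(W_1BW_2^T,W_1CW_1^T)$. Hence ${\cal P}_0$ is invariant under left and right unitary multiplication. For $\beta=2$, Eq.~(\ref{coarea}) holds trivially with ${\cal P}_0={\cal P}$ and without the determinant.

Take the Schur decomposition $B=W{\rm diag}(e^{i\phi_j})B_+W^\dagger$, where $B_+$ is upper triangular with positive diagonal. Its Jacobian is $|\Delta(z)|^2$ times a factor independent of $\phi$, and ${\cal P}_0$ is independent of $\phi$ as well. Conditioning on $W$ and $B_+$ gives the stated density, with $Q=1$ for $\beta=2$ and $Q=\det{\cal L}_B{\cal L}_B^\dagger$ for $\beta=4$.

As a function of one phase, $B=B_0+e^{i\phi_j}uv^T$ with vectors $u,v$. The coefficient of $e^{i\phi_j}$ in ${\cal L}_B$ is the map $Y\mapsto(Yu)v^T-v(Yu)^T$, whose rank is at most $N-1$. Every maximal minor of ${\cal L}_B$ is therefore a polynomial of degree at most $N-1$ in $e^{i\phi_j}$. By the Cauchy--Binet formula, $Q$ is the sum of the squared moduli of these minors. $\square$

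\medskip
We draw two consequences. First, $|\Delta|^2Q$ has degree at most $\theta(N-1)$ in each phase. The mean of $z_j^n\bar z_k^n$, $j\ne k$, therefore vanishes for $n>\theta(N-1)$. Take $A=g\cdot X$, with $X$ distributed smoothly near a given point, and shrink its support. By continuity of the spectrum,
\begin{equation}\label{diag}
\big\langle|\tr(UX)^n|^2\big\rangle=\Big\langle\sum_j|z_j(UX)|^{2n}\Big\rangle\qquad\text{for all }X\in V,\quad n>\theta(N-1).
\end{equation}

Second, let $\widetilde\Delta=\prod_{j<k}(z_j-z_k)/(|z_j|+|z_k|)$. Then
\begin{equation}\label{UI}
\big\langle|\widetilde\Delta|^{-2-1/N^2}\big\rangle\le C_N ,
\end{equation}
with $C_N$ independent of ${\cal P}$. Indeed, each factor of $\widetilde\Delta$ has the form $se^{i\phi_j}-(1-s)e^{i\phi_k}$ with $0\le s\le1$. The parameters $s$ and the polynomials $Q\ge0$ with $\max Q=1$ range over a compact set, on which $\int|\widetilde\Delta|^2Q\,d\phi$ is positive. So the conditional density of the phases is at most $\const\,|\widetilde\Delta|^2$. Each factor has modulus at least $|\sin\frac12(\phi_j-\phi_k)|$, and H\"older's inequality gives Eq.~(\ref{UI}).

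\subsection{Long-time behavior}

We prove part (a) by differentiating Eq.~(\ref{diag}). Some care is needed, because residues diverge when eigenvalues collide. Fix $n>\theta N$ and $e\in V$. Let $z_j$ and $R_j$ now refer to $UX$, and let $\chi(z)=\prod_{j=1}^N(z-z_j)$. The coefficients of $\chi$ are polynomials in $X$, since $\chi$ is a determinant or a Pfaffian. At a simple root, the derivative in the direction $e$ is
\[
\partial_ez_j=\tr R_je=-(\partial_e\chi)(z_j)/\chi'(z_j).
\]
Put $I(X)=\sum_j|z_j|^{2n-2}|\tr R_je|^2$. Since $|\chi'(z_j)|\ge|z_j|^{N-1}|\widetilde\Delta|$, for bounded $X$ we have
\begin{equation}\label{term}
|z_j|^{2n-2}|\tr R_je|^2\le\const\,|z_j|^{2(n-N)}\,|\widetilde\Delta|^{-2}.
\end{equation}

Fix $U$. On almost every complex line $X+\zeta e$ the discriminant of $\chi$ has finitely many zeros. The function $\sum_j|z_j|^{2n}$ is continuous on the line. Away from these zeros it is smooth, and its derivative $\partial_\zeta\partial_{\bar\zeta}$ equals $n^2I\ge0$. An isolated singularity of a bounded subharmonic function is removable and carries no Riesz mass. The same formula for the derivative therefore holds in the sense of distributions on $V$.

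Let $X_\delta=D+\delta\,\Xi$, where $\Xi$ is independent of $U$ and has a smooth, compactly supported density on $V$. Apply $\partial_e\bar\partial_e$ to Eq.~(\ref{diag}) and integrate against the density of $X_\delta$. The result is
\begin{equation}\label{smooth}
\big\langle|\tr[(UX_\delta)^{n-1}Ue]|^2\big\rangle=\langle I(X_\delta)\rangle .
\end{equation}

Now let $\delta\to0$. The bound (\ref{UI}) holds for $UX_\delta$ uniformly in $\delta$. If two nonzero eigenvalues of $UD$ coincide, then $\widetilde\Delta\to0$, so by Fatou's lemma this event has probability zero. The terms of $I(X_\delta)$ belonging to nonzero eigenvalues of $UD$ thus converge almost surely. The other terms tend to zero in probability, by Eqs.~(\ref{UI}), (\ref{term}) and $n>N$. The same two bounds make $I(X_\delta)$ uniformly integrable. Hence
\[
\big\langle|\tr G_ne|^2\big\rangle=\Big\langle\sum_{z_j\ne0}|z_j|^{2n-2}\,|\tr R_je|^2\Big\rangle\qquad\text{at }X=D .
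\]
Every linear functional on $V$, in particular every scalar matrix entry, has the form $\tr(\,\cdot\,e)$. This proves Eq.~(\ref{A}).

\subsection{Decay rates versus widths}

By Eqs.~(\ref{diag}) and (\ref{A}), for $n>\theta N$,
\[
\int e^{-\gamma n/N}\rho_N(d\gamma)=F_N(n),\qquad \int e^{-\gamma(n-1)/N}w_N^{ba}(d\gamma)=K^{ba}_N(n).
\]
Laplace transforms of positive measures are monotone. They therefore converge to $F(\tau)$ and $K^{ba}(\tau)$ at every real $\tau>\theta$. By the continuity theorem \cite{Feller}, the two measures converge vaguely to positive measures which have these transforms for $\tau>\theta$.

For $\tau>\theta$, the variables $y_j$ in Eq.~(\ref{F}) cover their whole range and $x=(\tau-\sum y_j)/\theta$. This integral is analytic and bounded in the half-plane ${\rm Re}\,\tau\ge\theta+1$, uniformly for $r$ in a complex neighborhood of the given point. Laplace inversion gives
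\begin{equation}\label{Brom}
\int_0^\gamma(\gamma-\gamma')\,\rho(d\gamma')=\frac1{2\pi i}\int_{{\rm Re}\,\tau=\theta+1}e^{\gamma\tau}\,\frac{F(\tau)}{\tau^2}\,d\tau .
\end{equation}
The integral converges absolutely, and ${\cal D}_{ab}$ may be applied under the integral sign. By Eq.~(\ref{K}) the result is a continuous function whose Laplace transform is $K^{ba}$. This proves part (b).

For $\beta=2$ the result is elementary:
\[
F(\tau)=\int_0^1dy\prod_c\Big(1+\frac{T_c\,\tau}{1-T_cy}\Big)^{-1},\qquad\tau>1 .
\]
So $\rho$ is the law of $\sum_cT_c\xi_c/(1-T_cy)$, where $y$ is uniform on $[0,1]$ and the $\xi_c$ are standard exponential variables, all independent. This is the distribution of \cite{FS}. If all $T_c=1$, put $u=1-y$. Then $\Pi=[u/(u+\tau)]^M$ and $H\Pi=M^{-1}\partial_u\Pi$, whence
\[
K^{ba}(\tau)=\frac{(1+\tau)^{-M}-\Theta(1-\tau)\,(1-\tau)^M}{M\tau^2},
\]
with $\Theta$ the step function. This is Sokolov's law. His weight (\ref{Sok}) is thereby identified as the density of widths in which each resonance is counted with its squared residue.

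\subsection{Short-time behavior}

Let $K_>(\tau)$ be the integral (\ref{K}) taken over the whole range of the $y_j$, without the condition $x\ge0$. It is analytic near $\tau=\theta$ and equals $K^{ba}$ for $\tau>\theta$. A Laplace transform is analytic inside its half-line of convergence. To prove part (c) it therefore suffices to show that $K_>\ne K^{ba}$ at $\tau=\theta-\epsilon$ for all small $\epsilon>0$.

Put $u_j=1-y_j$ and $\sigma=\sum u_j$, so that $\theta x=\sigma-\epsilon$. The difference $K_>-K^{ba}$ is the contribution of the region $\sigma<\epsilon$. There $\Pi\,d\nu_\tau$ equals a nonzero constant times $1+O(\epsilon)$ times the positive measure
\begin{equation}\label{nu0}
u^m\,du\quad(\beta=2),\qquad(\epsilon-\sigma)\,|u_1-u_2|\,(u_1u_2)^{m-1/2}\,du_1\,du_2\quad(\beta=4).
\end{equation}
If $r_a=r_b=0$, then $\Sigma[h]=\sum y_j/u_j+O(\epsilon)$. If exactly one of $r_a,r_b$ vanishes, then $\Sigma[h]\to\theta/\max(r_a,r_b)$. If $a=b$ and $r_a>0$, then $H\to\theta^2/r_a$. In these three cases $H>0$ throughout the region, and the difference is nonzero.

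In the remaining case $a\ne b$, $r_ar_b>0$, we have
\[
\Sigma[h]=\sigma-\epsilon+\frac{\sigma}{r_ar_b}+O(\epsilon^2).
\]
Under the measure (\ref{nu0}), $\sigma$ has a density proportional to $\sigma^m$ or to $\sigma^{2m+1}(\epsilon-\sigma)$. Both have mean $\epsilon(m+1)/(m+2)$. The mean of $\Sigma[h]$ is therefore
\[
\frac{\epsilon}{m+2}\Big(\frac{m+1}{r_ar_b}-1\Big)+O(\epsilon^2),
\]
which is positive since $r_ar_b<1$. This proves part (c).

\section{Systems with orthogonal symmetry}

\subsection{The Laplace representation}

Let $\beta=1$ and $\tau>1$. In this section we put
\[
\epsilon=2\tau-1,\qquad u=1-y,\qquad s=\epsilon+2u-1,\qquad x_1=s(1-v),\qquad x_2=sv,
\]
and regard $K=K^{ba}$ as a function of $\epsilon$. Equation (\ref{K}) becomes
\begin{equation}\label{KO}
K=2\int_0^1du\int_0^{1/2}dv\,\frac{s\,(1-2v)\,u(1-u)\,H\,\Pi}{\sqrt{v(1-v)}\,\sqrt Y\sqrt{1+x_2}\;Z^2\,(x_2+y)^2},
\end{equation}
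where
\begin{align*}
Y=1+x_1&=v+(1-v)(\epsilon+2u),& 1+x_2&=1-v+v(\epsilon+2u),\\
Z=x_1+y&=v+(1-2v)u+(1-v)\epsilon,& x_2+y&=v+(1-2v)y+v\epsilon .
\end{align*}
Also $1+T_cx_i=r_c+T_c(1+x_i)$. Each denominator that involves $\epsilon$ is thus a power of $c_0+c_1\epsilon$ with $c_0,c_1\ge0$. In the sector $|\arg\epsilon|\le3\pi/4$ one has $|c_0+c_1\epsilon|\ge(c_0+c_1|\epsilon|)/3$.

In this sector, with $|\epsilon|$ bounded away from zero, $uH\Pi$ is bounded. The integrand is then at most $\const\,|\epsilon|^{-3/2}v^{-1/2}y(v+y)^{-2}$, which is integrable. So $K$ continues analytically to the sector and is $O(|\epsilon|^{-3/2})$ at infinity. By Laplace inversion,
\begin{equation}\label{f}
K=\int_0^\infty e^{-t\epsilon}f(t)\,dt,\qquad f(t)=\frac1{2\pi i}\int_{{\rm Re}\,\epsilon=c}e^{t\epsilon}K\,d\epsilon\qquad(c>0).
\end{equation}
The function $f$ is real, continuous, and $O(e^{ct})$ for every $c>0$. This is Eq.~(\ref{Lap}) with
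\begin{equation}\label{wf}
w^{ba}(\gamma)=\tfrac12\,e^{\gamma/2}f(\gamma/2).
\end{equation}
The weight is unique by the uniqueness theorem for Laplace transforms.

\subsection{Large decay rates}

The behavior of $f$ at large $t$ is fixed by the singularity of $K$ at $\epsilon=0$, which comes from the corner $u=v=0$. Put $p=(m+1)/2$. A perfect channel contributes $u/\sqrt{Y(1+x_2)}$ to $\Pi$. Any other channel contributes a factor which is analytic at $u=v=\epsilon=0$ and equals $\sqrt{r_c}$ there. At that point $s=-1$, and this is the origin of the sign in Eq.~(\ref{tail}). Near the corner the integrand of Eq.~(\ref{KO}), including the factor $2$, is
\[
u^{m+1}v^{-1/2}\,Y^{-p}Z^{-2}\,H\,\psi(u,v,\epsilon),
\]
with $\psi$ analytic and $\psi(0,0,0)=-2\Lambda$.

The linear parts of $Y$ and $Z$ are $Y_0=\epsilon+v+2u$ and $Z_0=\epsilon+v+u$. By Eq.~(\ref{H}), the leading homogeneous part of $H$ in the three cases of Eq.~(\ref{eta}) is, respectively,
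\begin{equation}\label{H0}
H_0=-\frac14\Big(v+\frac{\epsilon+v}{r_ar_b}\Big),\qquad
\frac{1+\delta_{ab}}2\Big(\frac1u-\frac1{2Y_0}\Big),\qquad
\frac1{4\max(r_a,r_b)} .
\end{equation}
In the first and third cases $H$ is analytic at the origin. In the second it differs from $\frac12(1+\delta_{ab})[1/u-1/(2Y)]$ by an analytic function.

Let $d=m/2+\deg H_0$ and fix a positive integer $k>d$. For small $\epsilon$ in the sector, the $k$-th $\epsilon$-derivative of the integrand is bounded near the corner by
\[
\const\;v^{-1/2}(u+v+|\epsilon|)^{d-3/2-k}.
\]
Away from the corner it has an integrable bound independent of $\epsilon$. Hence $K^{(k)}=O(|\epsilon|^{d-k})$. Rescale $u$, $v$ and $\epsilon$ by $1/t$. By dominated convergence, $t^{d-k}K^{(k)}(\epsilon/t)$ tends, as $t\to\infty$, to
\begin{equation}\label{model}
-2\Lambda\int_0^\infty\!\!\int_0^\infty du\,dv\;\partial_\epsilon^k\big[u^{m+1}v^{-1/2}\,Y_0^{-p}Z_0^{-2}\,H_0\big].
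\end{equation}

The inverse Laplace transform of $K^{(k)}$ is $(-t)^kf(t)$. Deform its contour into the rays $\arg\epsilon=\pm2\pi/3$, joined by an arc of radius $1/t$. Dominated convergence then shows that $t^{d+1}f(t)$ has a limit, and that this limit may be computed with the expression (\ref{model}) in place of $K^{(k)}$.

For the computation we use
\[
Y_0^{-P}Z_0^{-2}=\frac1{\Gamma(P)}\int_0^\infty dt\,t^{P+1}\int_0^1d\xi\,\xi^{P-1}(1-\xi)\,e^{-t[\epsilon+v+(1+\xi)u]} .
\]
After the $k$ differentiations all integrals converge absolutely and can be interchanged. A term $u^Av^{B-1}Y_0^{-P}Z_0^{-2}$ of the integrand thus contributes to $f$ the amount
\begin{equation}\label{rule}
\frac{A!\,\Gamma(B)}{\Gamma(P)}\;t^{P-A-B}\int_0^1\frac{\xi^{P-1}(1-\xi)}{(1+\xi)^{A+1}}\,d\xi .
\end{equation}
For $A=2p$, $B=1/2$, $P=p$, the integrand is the derivative of $\xi^p(1+\xi)^{-2p}/p$. By the duplication formula, the expression (\ref{rule}) is then
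\[
f_*(t)=\Gamma(m/2+1)\,t^{-m/2-1}.
\]

The factors occurring in $H_0$ change this result as follows, with $\gamma=2t$.
\begin{itemize}
\item The factor $v$ raises $B$ by one, and so multiplies $f_*$ by $1/\gamma$.
\item The factor $\epsilon$ acts as $d/dt$, and so multiplies $f_*$ by $-(m+2)/\gamma$.
\item The factor $1/u-1/(2Y_0)$ gives two terms (\ref{rule}) with the same prefactor $m!\sqrt\pi\,t^{-m/2}/\Gamma(p)$. The difference of their integrands is $\xi^{p-1}(1-\xi)(1+\xi)^{-2p-1}$, as for $f_*$. So it multiplies $f_*$ by $\gamma/[2(m+1)]$.
\end{itemize}
Inserting these values into Eq.~(\ref{H0}) turns $H_0$ into $\eta(\gamma)/4$ in each case. Hence $f(t)\sim-\frac12\Lambda\,\eta(2t)f_*(t)$, and Eq.~(\ref{wf}) gives Eq.~(\ref{tail}).

Finally, suppose that $K^{ba}$ were the Laplace transform of a positive measure on an open interval in $(1,\infty)$. Both functions are analytic to the right of its left end, so they would agree on a half-line. By uniqueness the measure would be $w^{ba}(\gamma)\,d\gamma$, which is negative for large $\gamma$. This contradiction completes the proof of part (d).

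As a check, let all $T_c\to0$ formally. Then $K^{aa}=3-b_2(\tau)$, where $b_2(\tau)=\tau\ln\frac{2\tau+1}{2\tau-1}-1$ is the two-level form factor for $\tau>1$. Its logarithmic singularity at $\tau=1/2$ corresponds to the weight $-e^{\gamma/2}/(2\gamma)$, in agreement with Eq.~(\ref{tail}).

\section{Conclusions}

For a fixed number of channels, the time after which the limiting decay law is a positive mixture of exponentials depends only on the symmetry. It is $t_H$ in the unitary class and $2t_H$ in the symplectic class, and no such time exists in the orthogonal class. The transmission coefficients and the choice of entrance and exit channels do not affect it.

In the first two classes the mixture has a direct meaning for the quantum map. The interference terms average to zero already at finite $N$, and the decay rates distribution is the density of widths weighted with the squared residues. By Eq.~(\ref{B}), these weights can be recovered from the dependence of the widths distribution on the couplings.

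In the orthogonal class the Laplace weight takes negative values, so no assignment of positive weights to the resonances reproduces the decay law on an interval beyond $t_H$. We have not derived a relation between this signed weight and the widths distribution.

\end{document}
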